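# A short proof of a corrected oracle theorem for functional data with covariate-dependent mean and covariance

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhang et al. (2023) model curves whose means and score variances depend on covariates through single indices. Their main theorem asserts that a penalized spline estimator equals an oracle estimator, converges at a stated rate, and has asymptotically normal index coefficients. We show that the theorem is false as printed and give a short, self-contained proof of a corrected version. This version concerns a local maximizer and adds design, moment and identifiability conditions. With about $n^v$ basis functions per variable, a fixed number of components and smoothness $r>1$, it gives the oracle property and the original rate for $0<v<1/4$. It gives normality, with a sandwich covariance, if also $v>1/(4r-2)$ and the least favorable directions are smooth. The first two conclusions were originally asserted for $1/4\le v<1/2$ as well; we do not cover that range.

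**Key words:** B-splines; Contraction inequality; Functional principal components; Oracle property; Single-index model.

## 1. Introduction

Functional principal component analysis represents random curves by a few eigenfunctions and their scores (Yao et al., 2005). Covariates have been introduced through the mean (Jiang and Wang, 2011) and through the score variances (Backenroth et al., 2018). Zhang et al. (2023) do both, and penalize the fitted variances to select eigenfunctions for each subject. Their Theorem 3, which incorporates their Theorems 1 and 2, is the large-sample justification of the method.

The analysis is difficult because the index coefficients appear inside unknown functions. The usual route obtains consistency and a rate from entropy bounds (Shen and Wong, 1994), and then verifies the conditions of a semiparametric limit theorem (Shen, 1997; Ding and Nan, 2011). Andresen (2014) treats the scalar single-index model by finite-sample expansions.

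We take a more direct route. First, we maximize over a product of two balls, one for the mean and one for the covariance. The contraction inequality of Maurer (2016) shows that the maximum is interior, with no chaining, peeling or separate consistency proof. Second, the minimum-signal condition separates the subjects with zero variance from the others, so selection reduces to deleting B-splines. Third, the most delicate remainder in the normality proof is a quadratic form of trace zero, which Chebyshev's inequality controls.

Several ingredients are borrowed. The search for an interior local maximizer follows Fan and Li (2001). The comparison with an oracle parameter follows Fan and Lv (2011) and the zeroing map of Zhang et al. (2023). The Gram matrix and projection calculations are in the style of Donald and Newey (1994) and Newey (1997).

The printed theorem cannot be proved at full strength, because it has counterexamples. Our result also has restrictions that these counterexamples do not force, and Section 5 lists them. The only earlier proof we know of is in the Supporting Information of Zhang et al. (2023). We could not consult that proof, so our claim of simplicity is relative to the usual route described above.

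Section 2 recalls the estimator and Section 3 states the result. Section 4 gives the counterexamples and Section 5 discusses the scope. The proof follows the references.

## 2. Model and Estimation Procedure

### 2.1 *Model*

We observe $n$ independent copies of $(\mathcal D,Y)$. The design $\mathcal D=(X,N,\mathbf t)$ consists of covariates $X\in\mathbb R^p$, $p\ge2$, and times $\mathbf t=(t_1,\dots,t_N)\in[0,1]^N$. Functions are applied to $\mathbf t$ coordinatewise. The model is

$$
E(Y\mid\mathcal D)=\mu(\mathbf t,X'\beta),\qquad 
\operatorname{cov}(Y\mid\mathcal D)=\Sigma=\sum_{k=1}^K\rho_k(X'\alpha_k)\phi_k(\mathbf t)\phi_k(\mathbf t)'+\sigma^2I_N,
$$

subject to

$$
|\beta|=|\alpha_k|=1,\qquad \int\phi\phi'=I_K. \tag{IC}
$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. Signs and component labels are aligned with the truth.

Write $\pi=(\beta,\mu,\alpha,\sigma^2,\phi,\rho)$ and $\vartheta=(\beta,\alpha)$, with a subscript $0$ for true values. Put $e=Y-E(Y\mid\mathcal D)$ and $W=\Sigma^{-1}$. The true indices $U_0=X'\beta_0$ and $U_k=X'\alpha_{k0}$ have supports $\mathcal U_0$ and $\mathcal U_k$. Let $\mathcal U_k^0$ be the zero set of $\rho_{k0}$ in $\mathcal U_k$.

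The norm $\|\cdot\|$ combines the Euclidean norms of the finite-dimensional parameters with the $L^2$ norms of $\mu$, $\phi_k$ and $\rho_k$ on $[0,1]\times\mathcal U_0$, $[0,1]$ and $\mathcal U_k$.

### 2.2 *Estimation*

The sieve $\Pi_n$ consists of the parameters satisfying (IC) for which $\mu$ is a tensor-product spline and $\phi_k,\rho_k$ are splines. There are $m\asymp n^v$ basis functions per variable. As in the formal sieve of Zhang et al. (2023), $\rho_k$ is itself a spline; we do not analyze the squared splines used in their algorithm.

With $\rho_{ik}=\rho_k(X_i'\alpha_k)$ and $\mathbb P_n$ the sample average, define

$$
L_n(\pi)=-\tfrac12\mathbb P_n\big[\log\det\Sigma+\{Y-\mu(\mathbf t,X'\beta)\}'W\{Y-\mu(\mathbf t,X'\beta)\}\big],
$$

$$
Q_n(\pi)=L_n(\pi)-\sum_{i,k}p_\lambda(|\rho_{ik}|).
$$

Both equal $-\infty$ unless every $\Sigma_i$ is positive definite. Let $\mathcal O=\{(i,k):\rho_{ik0}\ne0\}$. The oracle space $\Pi_n^{or}$ is the subset of $\Pi_n$ on which $\rho_{ik}=0$ for all $(i,k)\notin\mathcal O$.

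## 3. Theoretical Properties

The conditions of Zhang et al. (2023) take the following form.

**(C1)** $|X|\le C_X$. The index splines are defined on $[-C_X,C_X]$.

**(C2)** The true functions have $l$-th derivatives that are Hölder of exponent $r-l\in(0,1]$, with a common constant, where $r>1$.

**(C3)** All knot spacings are of exact order $1/m$, and $0<v<1/2$.

**(C4)** The penalty is nondecreasing and concave, vanishes at $0$, and is constant on $[a\lambda,\infty)$. Also $\dot p_\lambda(0+)\asymp\lambda$.

**(C5)** $K=K_n\asymp n^\tau$, with $\tau\le\min(1-v,2vr)$.

In (C4) we read the original $O(\lambda)$ as an exact order, since otherwise the zero penalty would qualify. The asserted rate is

$$
\delta_n=n^{v-1/2}+\sqrt K\,n^{(v-1)/2}+\sqrt K\,n^{-vr}.
$$

Condition (C5) appears to let $K_n$ diverge, but the other conditions prevent this.

**PROPOSITION 1** (Number of components): *Under (IC) and (C2), $K_n$ is bounded. If the Hölder constant may depend on $k$, the rate $\delta_n$ can fail for every estimator in $\Pi_n$.*

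We therefore fix $K$ and $\pi_0$, and add two conditions. A dot on a function of an index denotes its derivative in that index.

**(C6)** $N$ is bounded and independent of $X$, and $P(N\ge2)>0$. Given $(X,N)$, the times are i.i.d. with a fixed density bounded away from $0$ and $\infty$. Also $\sigma_0^2>0$, and $E(|e|^4\mid\mathcal D)$ is bounded. For $0\le k\le K$, the set $\mathcal U_k$ is a finite union of disjoint closed intervals, on which $U_k$ has a density bounded away from $0$ and $\infty$. The spline degree is fixed and at least $\max(3,l)$. For some $c>0$, no interior index knot lies within $c/m$ of an endpoint of these intervals.

**(C7)** No two of $0,\rho_{10}(U_1),\dots,\rho_{K0}(U_K)$ are almost surely equal. For nonzero $\theta_0\perp\beta_0$, the variable $\dot\mu_0(t_1,U_0)X'\theta_0$ is not almost surely a function of $(t_1,U_0)$. For nonzero $\theta_k\perp\alpha_{k0}$, the variable $\dot\rho_{k0}(U_k)X'\theta_k$ is not almost surely a function of $U_k$.

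To describe the limit law, let

$$
T=\{\theta=(\theta_0,\dots,\theta_K):\theta_0\perp\beta_0,\ \theta_k\perp\alpha_{k0}\}.
$$

Let $\mathcal H$ be the Hilbert space of directions $h=(\theta,h_\mu,h_\sigma,h_\phi,h_\rho)$ such that $\theta\in T$, $\int(h_\phi\phi_0'+\phi_0h_\phi')=0$, and $h_{\rho k}=0$ on $\mathcal U_k^0$. With arguments suppressed, the derivatives of the mean and covariance at $\pi_0$ are

$$
J_1h=h_\mu+\dot\mu_0X'\theta_0,
$$

$$
J_2h=\sum_k\big\{(h_{\rho k}+\dot\rho_{k0}X'\theta_k)\phi_{k0}\phi_{k0}'+\rho_{k0}(h_{\phi k}\phi_{k0}'+\phi_{k0}h_{\phi k}')\big\}+h_\sigma I_N .
$$

The information form and the quasi-score are

$$
\langle h,g\rangle=E\big\{(J_1h)'W_0J_1g+\tfrac12\operatorname{tr}(W_0J_2h\,W_0J_2g)\big\},
$$

$$
S(h)=(J_1h)'W_0e+\tfrac12\operatorname{tr}\{W_0J_2h\,W_0(ee'-\Sigma_0)\}.
$$

Lemma 2 below shows that $\langle h,h\rangle\asymp\|h\|^2$. Hence, among directions with index part $\theta$, a unique *least favorable direction* $h(\theta)$ minimizes $\langle h,h\rangle$. It is orthogonal to every direction with zero index part.

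Define the usual efficient quasi-score $l^*\in T$, and symmetric matrices $H$ and $I(\vartheta_0)$, by

$$
\theta'l^*=S\{h(\theta)\},\qquad \theta'H\theta=\langle h(\theta),h(\theta)\rangle,\qquad I(\vartheta_0)=E\,l^*l^{*\prime}.
$$

Both matrices vanish on $T^\perp$, and inverses are taken on $T$. The matrix $H$ is positive definite on $T$ and block diagonal in $(\beta,\alpha)$. Normality requires a condition on the bias.

**(C8)** $v>1/(4r-2)$, and the functional components of each $h(\theta)$ extend to Hölder functions of smoothness $r$.

**THEOREM 1** (Oracle properties): *Fix $K$ and $\pi_0$. Assume (C1)–(C4), (C6), (C7), $v<1/4$ and $\lambda/\delta_n\to\infty$. Suppose that $P(\min_{\mathcal O}\rho_{ik0}\ge b\lambda)\to1$ for some $b>a$; if $\lambda\to0$, any $b>0$ suffices. Then there is a sequence $\hat\pi_n\in\Pi_n$ with the following properties.*

*(1) With probability tending to one, $\hat\pi_n$ is both a local maximizer of $Q_n$ on $\Pi_n$ and a local maximizer of $L_n$ on $\Pi_n^{or}$, and $\{(i,k):\hat\rho_{ik}\neq0\}=\mathcal O$.*

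*(2) $\|\hat\pi_n-\pi_0\|=O_p(\delta_n)$.*

*(3) If (C8) also holds, then*

$$
\sqrt n(\hat\vartheta_n-\vartheta_0)=H^{-1}\sqrt n\,\mathbb P_nl^*+o_p(1)\xrightarrow{d}N\{0,H^{-1}I(\vartheta_0)H^{-1}\}.
$$

*If, moreover, $Y$ is Gaussian given $\mathcal D$, then $I(\vartheta_0)=H$ and, for every unit vector $\mathbf u\in T$,*

$$
\sqrt n\,\mathbf u'I(\vartheta_0)^{1/2}(\hat\vartheta_n-\vartheta_0)\xrightarrow{d}N(0,1).
$$

The range $v<1/4$ is the one on which Zhang et al. (2023) assert all three conclusions. For every $r>1$ it contains $v=1/(2r+2)$, which minimizes $\delta_n$ and gives the rate $n^{-r/(2r+2)}$. This choice meets the inequality in (C8) when $r>2$.

## 4. Examples

All four examples satisfy (C1)–(C5) and the minimum-signal condition. We use the SCAD penalty, with $v<1/4$, $\delta_n\ll\lambda\to0$, and knots as in (C6).

**Example 1** (The maximizer must be local). Let $p=N=2$ and $K=1$, with uniform times and Gaussian responses. Let $X_1$ and $X_2$ be independent and uniform on $[-2,-1]\cup[1,2]$ and $[-1,1]$, respectively. Take $\beta_0=\alpha_{10}=(1,0)'$, $\mu_0(t,u)=u$, $\phi_{10}=1$ and $\sigma_0=1$. Let $\rho_{10}\ge0$ be smooth, equal to $0$ on $[-2,-1]$ and to $u$ on $[1,2]$.

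Conditions (C6) and (C7) hold. Since $X_2$ is centered and independent of the rest of the design, the nuisance components of $h(\theta)$ vanish. Thus all of Theorem 1 applies when $v>1/(4r-2)$, and about half of the subjects have zero score variance.

However, no sequence satisfying (2) maximizes $Q_n$ globally. Along such a sequence, inequality (S1) below makes the fitted variances and covariance matrices uniformly consistent. Hence $L_n$ is bounded above, while the penalty is of order $n\lambda^2\to\infty$. So $Q_n\to-\infty$ in probability. In contrast, $Q_n=O_p(1)$ at $\mu=0$, $\rho_1=0$, $\sigma^2=1$.

**Example 2** (Identifiability must be assumed). Set $\mu_0=0$ in Example 1. The law of the data no longer depends on $\beta_0$, so no estimator satisfies (2) for two different values of $\beta_0$.

**Example 3** (The sandwich is needed). In Example 1, let the score be $\rho_{10}(X_1)^{1/2}\omega$. Here $\omega$ is independent of the design and the errors, symmetric, of unit variance, and $3<E\omega^4<\infty$. Symmetry makes $I(\vartheta_0)$ block diagonal. For $\theta=(0,0,0,1)'$,

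$$
\theta'l^*=\tfrac12\dot\rho_{10}(X_1)X_2\{(\mathbf 1'W_0e)^2-\mathbf 1'W_0\mathbf 1\}.
$$

When $X_1>0$, the variable $\mathbf 1'W_0e$ has a positive conditional fourth cumulant. Hence $\theta'I(\vartheta_0)\theta>\theta'H\theta$. The last statistic in Theorem 1, with $\mathbf u=\theta$, then has limiting variance $\{\theta'I(\vartheta_0)\theta/\theta'H\theta\}^2>1$.

**Example 4** (Condition (C8) cannot simply be dropped). In Example 1, take $\mu_0(t,u)=\exp(u)$, cubic splines, $r=4$ and $v=1/20$. Replace $X_2$ by $X_2+g(X_1)$. Conditions (C6) and (C7) still hold. Section S5 shows that, for some measurable $g$ with $|g|\le1$, the estimator $\hat\beta_n$ constructed for Theorem 1 is not $\sqrt n$-consistent.

## 5. Discussion

The examples show that the original theorem needs a local interpretation, an identifiability condition, a sandwich covariance for general responses, and some control of bias.

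Theorem 1 falls short of the original assertion in further ways that we have not shown to be necessary. Parts (1) and (2) are not proved for $1/4\le v<1/2$. The oracle estimator is a local maximizer, and we make no claim that a particular algorithm finds it. Condition (C6) excludes unbounded $N$ and index densities that vanish at the edge of their support, and it restricts the knots. Finally, we do not claim that (C8) is sharp.

## Supporting Information

### S1. Notation and lemmas

We use three published facts. The $\zeta$'s denote independent random signs or vectors of such signs.

- *Spline approximation* (Schumaker, 2007, Chapters 6 and 12). A function $g$ of Hölder smoothness $r$ has a spline quasi-interpolant $\tilde g$ with uniform error $O(m^{-r})$ and uniform first-derivative error $O(m^{1-r})$. It vanishes outside an $O(1/m)$-neighborhood of the support of $g$.
- *Vector contraction* (Maurer, 2016). Let $s$ range over a countable set. If real $\psi_i$ and vector-valued $F_i$ satisfy $|\psi_i(s)-\psi_i(s')|\le|F_i(s)-F_i(s')|$, then $E\sup_s\sum_i\zeta_i\psi_i(s)\le\sqrt2\,E\sup_s\sum_i\zeta_i'F_i(s)$. All our suprema reduce to countable ones by continuity.
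- *Khintchine's inequality.* For Euclidean vectors $x_i$ and $k\ge2$, we have $(E|\sum_i\zeta_ix_i|^k)^{1/k}\le C_k(\sum_i|x_i|^2)^{1/2}$, in any dimension.

**LEMMA 1** (Separation): *On each interval of $\mathcal U_k$, the function $\rho_{k0}$ is either identically zero or bounded away from zero.*

*Proof.* Otherwise the interval contains a zero of $\rho_{k0}$ adjoining an open subinterval on which $\rho_{k0}>0$. Since $\rho_{k0}$ is Lipschitz, $P\{0<\rho_{k0}(U_k)<b\lambda\}\gtrsim\min(\lambda,1)$. As $n\lambda\to\infty$, some subject violates the minimum-signal condition with probability tending to one. ∎

Multiplying by a smooth cutoff, we may assume that $\rho_{k0}$ vanishes on a neighborhood of $\mathcal U_k^0$. This changes nothing on $\mathcal U_k$. Form $\tilde\pi\in\Pi_n$ from $\pi_0$ by taking quasi-interpolants and multiplying $\tilde\phi$ by $(\int\tilde\phi\tilde\phi')^{-1/2}=I_K+O(m^{-r})$. For large $n$, $\tilde\rho_k=0$ on $\mathcal U_k^0$.

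A *cell* is a knot interval, or a product of two, that meets the relevant support. By (C6), the intersection contains a box with sides of order $1/m$. Let $f$ be a piecewise polynomial of fixed degree in $j\in\{1,2\}$ variables. Let $\bar f$ be the step function whose value on a cell is the supremum of $|f|$ over that cell and the adjacent cells. Equivalence of norms on polynomials gives

$$
\|\bar f\|\lesssim\|f\|,\qquad \sup\bar f\lesssim m^{j/2}\|f\|,\qquad\|\dot f\|\lesssim m\|f\|. \tag{S1}
$$

By the knot condition, an index that moves by $o(1/m)$ stays in the same or an adjacent cell. Thus $\bar f$ at the true index bounds $|f|$ at the moved index.

Split $\pi$ into $\pi_1=(\beta,\mu)$ and $\pi_2=(\alpha,\sigma^2,\phi,\rho)$, and write $\Delta=\pi-\pi_0=(\Delta_1,\Delta_2)$. Set

$$
\delta_1=m/\sqrt n+m^{-r},\qquad \delta_2=\sqrt{m/n}+m^{-r},\qquad s_1=m\delta_1,\qquad s_2=\sqrt m\,\delta_2 .
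$$

Then $\delta_1\asymp\delta_n$. Since $v<1/4$ and $r>1$, there is a $\kappa>0$ with

$$
\delta_2\le\delta_1\le s_2\le s_1=O(n^{-\kappa}). \tag{S2}
$$

We work on the product set

$$
\mathcal N_R=\{\pi\in\Pi_n:\ \rho_k=0\text{ on }\mathcal U_k^0\text{ for all }k,\ \ \|\Delta_j\|\le R\delta_j\text{ for }j=1,2\},
$$

where $R\ge R_0$ and $R_0\ge1$ is large enough that $\tilde\pi\in\mathcal N_{R_0}$. In S1 and S2, the constants in $\lesssim$ and $\asymp$ do not depend on $R$, provided $n$ is large enough given $R$. Write $d=\mu(\mathbf t,X'\beta)-\mu_0(\mathbf t,U_0)$, and let $\|\cdot\|_P$ be the $L^2(P)$ norm.

**LEMMA 2** (Information): *On $\mathcal H$, $\langle h,h\rangle\asymp\|J_1h\|_P^2+\|J_2h\|_P^2\asymp\|h\|^2$.*

*Proof.* The eigenvalues of $W_0$ are bounded away from $0$ and $\infty$, and $J=(J_1,J_2)$ is bounded. It remains to bound $J$ below.

Write $h_{\phi k}=\sum_jc_{kj}\phi_{j0}+h_k^\perp$, where $h_k^\perp$ is orthogonal to all $\phi_{j0}$. The matrix $(c_{kj})$ is skew-symmetric. By orthonormality, the square of the $(1,2)$ entry of $J_2h$ integrates over $(t_1,t_2)$ to

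$$
\sum_k(h_{\rho k}+\dot\rho_{k0}X'\theta_k)^2+\sum_{k\ne j}(\rho_{k0}-\rho_{j0})^2c_{kj}^2+2\sum_k\rho_{k0}^2\|h_k^\perp\|^2 .
$$

If $\theta=0$, the expectation of this expression controls $h_\rho$ and $h_\phi$, by (C6) and (C7). The $(1,1)$ entry then controls $h_\sigma$, and $J_1h$ controls $h_\mu$. So $J$ is bounded below on a closed subspace of finite codimension, and its range is closed.

If $Jh=0$, the display, the formula for $J_1$ and (C7) give $\theta=0$, and hence $h=0$. An injective bounded operator with closed range is bounded below. ∎

**LEMMA 3** (Local expansion): *On $\mathcal N_R$, almost surely $|d|\lesssim Rs_1$, and the errors in $\sigma^2$, $\phi_k(\mathbf t)$ and $\rho_k(X'\alpha_k)$ are $\lesssim Rs_2$. Moreover,*

$$
\|d\|_P\asymp\|\Delta_1\|,\qquad\|\Sigma-\Sigma_0\|_P\asymp\|\Delta_2\|,\qquad E|\Sigma-\Sigma_0-J_2\Delta|\lesssim R^2s_2^2 .
$$

*Proof.* The uniform bounds follow by applying (S1) to $\pi-\tilde\pi$.

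Let $f=\partial_u(\mu-\tilde\mu)$, so that $\|\bar f\|\lesssim Rs_1$. The function $\dot\mu_0$ is Hölder of exponent $\min(r-1,1)$, so it varies by $\lesssim m^{1-r}+R\delta_1$ between $U_0$ and $X'\beta$. On that segment, $\dot\mu$ therefore differs from $\dot\mu_0(\mathbf t,U_0)$ by $\lesssim|\bar f(\mathbf t,U_0)|+Rs_1$. Integration gives

$$
|d-J_1\Delta|\lesssim|\beta-\beta_0|\,\{|\bar f(\mathbf t,U_0)|+Rs_1\}. \tag{S3}
$$

In the same way, $\dot\rho_k$ differs from $\dot\rho_{k0}(U_k)$ between $U_k$ and $X'\alpha_k$ by $\lesssim Rm\delta_2$ in $L^2(P)$. The linearization error of $\rho_k(X'\alpha_k)$ is thus $\lesssim Rm\delta_2\|\Delta_2\|$ in $L^2(P)$.

Now $\Sigma$ is a polynomial in values whose errors are $o(1)$ uniformly and $\lesssim\|\Delta_2\|$ in $L^2(P)$. Hence $\Sigma-\Sigma_0-J_2\Delta$ is $o(\|\Delta_2\|)$ in $L^2(P)$ and $\lesssim R^2m\delta_2^2$ in $L^1(P)$.

Finally, (IC) gives $2\beta_0'(\beta-\beta_0)=-|\beta-\beta_0|^2$, the same identity for $\alpha_k$, and

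$$
\int(\Delta_\phi\phi_0'+\phi_0\Delta_\phi')=-\int\Delta_\phi\Delta_\phi'.
$$

So $\Delta_j$ is within $O(\|\Delta_j\|^2)$ of $\mathcal H$, and Lemma 2 gives the two equivalences. ∎

In particular, $\Sigma\succeq\sigma_0^2I_N/2$ on $\mathcal N_R$ for large $n$.

Put $w=1+|e|^2$. For a family $F=\{F_s\}$ of vector-valued functions of the design, padded with zeros to a fixed length, define its complexity by

$$
\mathcal R(F)=E\sup_s\frac1n\sum_iw_i\,\zeta_i'F_s(\mathcal D_i).
$$

**LEMMA 4** (Fluctuations):

*(a) If $|g_s-g_{s'}|\le w\sum_jM_j|F_{j,s}-F_{j,s'}|$, with a fixed number of terms, then*

$$
E\sup_{s,s'}|(\mathbb P_n-P)(g_s-g_{s'})|\lesssim\sum_jM_j\mathcal R(F_j).
$$

*(b) Let $f$ range over the continuous piecewise polynomials of fixed degree with $\|f\|\le1$, and let $|\beta|\le1$ and $|\beta-\beta_0|\le R\delta_1$. The family $f(\mathbf t,X'\beta)$ has complexity $\lesssim m/\sqrt n$. The analogous families $f(\mathbf t)$ and $f(X'\alpha_k)$ have complexity $\lesssim\sqrt{m/n}$.*

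*Proof.* For (a), symmetrize. Then apply vector contraction, given the data, to a constant multiple of the concatenated vectors $w_iM_jF_{j,s}(\mathcal D_i)$.

For (b), treat one coordinate at a time. Let $B$ be an orthonormal basis of the space of functions in $j$ variables. By (S1), $|B|\lesssim m^{j/2}$, and $B$ has Lipschitz constant $\lesssim m^{1+j/2}$ in the index. The complexity is at most $E\sup_\beta|Z(\beta)|$, where

$$
Z(\beta)=n^{-1}\sum_iw_i\zeta_iB(t_{i1},X_i'\beta).
$$

Second moments give $E|Z(\beta_0)|\lesssim m^{j/2}/\sqrt n$.

Take a $1/n$-net of the range of $\beta$, with $O(n^p)$ points. By Khintchine's inequality, the expected maximum of $|Z(\beta)-Z(\beta_0)|$ over the net is $\lesssim C_kn^{p/k}Rs_1m^{j/2}/\sqrt n$. Passing to the net costs $\lesssim m^{1+j/2}/n$. For $k>p/\kappa$, both terms are $o(m^{j/2}/\sqrt n)$. ∎

We refer to the $M_j$ in (a) as Lipschitz constants. On $\mathcal N_R$, consider the families

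$$
F_1=\big(\beta,\ (\mu-\tilde\mu)(\mathbf t,X'\beta)\big),\qquad
F_2=\big(\alpha,\ \sigma^2,\ (\phi_k-\tilde\phi_k)(\mathbf t),\ (\rho_k-\tilde\rho_k)(X'\alpha_k)\big)_{k\le K}.
$$

The functions $\tilde\mu$ and $\tilde\rho_k$ are uniformly Lipschitz. Hence $d$ is Lipschitz in $F_1$, and $\Sigma$, $W$ and $\log\det\Sigma$ are Lipschitz in $F_2$, all with bounded constants. Lemma 4(b) gives

$$
\mathcal R(F_j)\lesssim R\delta_j^2,\qquad j=1,2. \tag{S4}
$$

### S2. Proof of Theorem 1(2)

Write $-2L_n=\mathbb P_n(g_1+g_2)$, where

$$
g_1=d'W(d-2e),\qquad g_2=\log\det\Sigma+e'We.
$$

On $\mathcal N_R$, only the values of the splines on cells affect $L_n$. By (S1) and compactness, $L_n$ has a maximizer $\hat\pi$ on $\mathcal N_R$. We compare it with two other points of this set.

*Comparison with $(\tilde\pi_1,\hat\pi_2)$.* Only $g_1$ changes. By Lemma 3, $Pg_1=E\,d'Wd\asymp\|\Delta_1\|^2$. By Lemma 4 and (S4), the oscillation of $(\mathbb P_n-P)g_1$ over $\mathcal N_R$ has expectation $\lesssim R\delta_1^2$.

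*Comparison with $(\hat\pi_1,\tilde\pi_2)$.* If $x_j$ are the eigenvalues of $W\Sigma_0$, then

$$
Pg_2(\pi)-Pg_2(\pi_0)=E\sum_j(x_j-1-\log x_j)\asymp\|\Delta_2\|^2 .
$$

The oscillation of $(\mathbb P_n-P)g_2$ has expectation $\lesssim R\delta_2^2$.

The change in $g_1$ is $d'(W-\tilde W)(d-2e)$, where $\tilde W$ is the value of $W$ at $\tilde\pi$. This function vanishes at $\tilde\pi$ and has mean $O(s_2\delta_1^2)$. Its Lipschitz constants are $O(s_2)$ in $F_1$ and $O(s_1)$ in $F_2$. Since $\delta_1\le\sqrt m\,\delta_2$, its sample average is uniformly

$$
O_p(s_2\delta_1^2+s_1\delta_2^2)=O_p(s_1\delta_2^2)=o_p(\delta_2^2).
$$

*Conclusion.* Neither replacement increases $L_n$, and $\|\tilde\pi-\pi_0\|\lesssim m^{-r}$. Therefore

$$
\|\hat\Delta_j\|^2\le\delta_j^2\{C+\xi_R+o_p(1)\},\qquad j=1,2,
$$

where $\xi_R\ge0$, $E\xi_R\le CR$, and $C$ does not depend on $R$. By Markov's inequality, the probability that $\|\hat\Delta_j\|=R\delta_j$ for some $j$ has upper limit $O(1/R)$.

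Choose the least integer $R\ge R_0$ for which some maximizer on $\mathcal N_R$ satisfies both norm constraints strictly, and call that maximizer $\hat\pi_n$. If there is no such $R$, set $\hat\pi_n=\tilde\pi$. The chosen $R$ exists with probability tending to one and is $O_p(1)$. This proves (2). ∎

From now on we may fix $R$ and assume that $\hat\pi=\hat\pi_n$ is an interior local maximizer of $L_n$ on $\mathcal N_R$.

### S3. Proof of Theorem 1(1)

Off $\mathcal O$ we have $\hat\rho_{ik}=0$, because $\hat\rho_k$ vanishes on every cell that meets $\mathcal U_k^0$. On $\mathcal O$, Lemmas 1 and 3 give $\hat\rho_{ik}=\{1+o(1)\}\rho_{ik0}$ uniformly. Hence $\min_{\mathcal O}\hat\rho_{ik}>a\lambda$ with probability tending to one, and the penalties on $\mathcal O$ are constant near $\hat\pi$.

For $\pi\in\Pi_n$, form $\pi^\circ$ by deleting from each $\rho_k$ the B-splines that are not identically zero on $\mathcal U_k^0$. This map is continuous, and it fixes $\hat\pi$ by the local linear independence of B-splines. So, for $\pi$ near $\hat\pi$, we have $\pi^\circ\in\mathcal N_R$ and $L_n(\pi^\circ)\le L_n(\hat\pi)$.

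The deleted B-splines are supported within $O(1/m)$ of $\mathcal U_k^0$. By Lemma 1, the deletion leaves $\rho_{ik}$ unchanged on $\mathcal O$ and sets it to zero off $\mathcal O$. The mean value theorem then gives

$$
L_n(\pi)-L_n(\hat\pi)\le L_n(\pi)-L_n(\pi^\circ)\le \frac{C\max_iw_i}{n}\sum_{(i,k)\notin\mathcal O}|\rho_{ik}| .
$$

On $\Pi_n^{or}$ the sum vanishes, so $\hat\pi$ is a local maximizer of $L_n$ there.

For general $\pi$ near $\hat\pi$, the penalty exceeds its value at $\hat\pi$ by at least $\dot p_\lambda(0+)/2$ times the same sum. Since

$$
n^{-1}\max_iw_i\le n^{-1/2}(\mathbb P_nw^2)^{1/2}=o_p(\lambda),
$$

$\hat\pi$ is also a local maximizer of $Q_n$ with probability tending to one. ∎

### S4. Proof of Theorem 1(3)

The inequalities $1/(4r-2)<v<1/4$ give

$$
s_2^2\asymp m^2/n+m^{1-2r}=o(n^{-1/2}). \tag{S5}
$$

We show, for each block of $\theta\in T$, that

$$
\theta'H(\hat\vartheta-\vartheta_0)=\mathbb P_n\theta'l^*+o_p(n^{-1/2}). \tag{S6}
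$$

**Covariance indices.** Let $\theta_0=0$ and $h=h(\theta)$. Replace the functions in $h$ by quasi-interpolants $\tilde h$, using a cutoff to keep $\tilde h_{\rho k}=0$ on $\mathcal U_k^0$. Make this direction tangent to (IC) at $\pi\in\mathcal N_R$ through the substitutions

$$
\theta_k\mapsto\theta_k-(\theta_k'\alpha_k)\alpha_k,\qquad
\tilde h_\phi\mapsto\tilde h_\phi-\tfrac12M\phi,\qquad M=\int(\tilde h_\phi\phi'+\phi\tilde h_\phi')=O(\delta_2).
$$

Let $A_\pi$ be the derivative of $\Sigma$ at $\pi$ in the resulting direction. Stationarity gives $\mathbb P_ng_{\hat\pi}=0$, where

$$
g_\pi=\tfrac12\operatorname{tr}\big[WA_\pi W\{(e-d)(e-d)'-\Sigma\}\big].
$$

Put $F_3=\{\partial_u(\rho_k-\tilde\rho_k)(X'\alpha_k)\}_{k\le K}$. By (S1) and (S5), $|F_3|\lesssim ms_2\to0$, so $A_\pi$ is bounded. By Lemma 4(b), $\mathcal R(F_3)\lesssim m\delta_2^2=s_2^2$. The finite-dimensional family $M$ has complexity $O(\delta_2/\sqrt n)$.

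The bounded spline $\partial_u\tilde\rho_k$ has Lipschitz constant $O(m)$. Thus $g_\pi$ has Lipschitz constants $O(m)$ in $F_2$ and $O(1)$ in $F_1$, $F_3$ and $M$. By Lemma 4, the oscillation of $(\mathbb P_n-P)g_\pi$ is $O_p(s_2^2)$. Since $\|g_{\tilde\pi}-S(h)\|_P\to0$,

$$
(\mathbb P_n-P)g_{\hat\pi}=\mathbb P_nS(h)+o_p(n^{-1/2}).
$$

The proof of Lemma 3 also gives $\|A_\pi-J_2h\|_P\lesssim m\delta_2$. As $J_2h$ is bounded, that lemma yields

$$
Pg_\pi=\tfrac12E\operatorname{tr}\{WA_\pi W(\Sigma_0-\Sigma+dd')\}=-\langle h,\Delta\rangle+O(s_2^2).
$$

Finally, $\Delta_2$ is within $O(\delta_2^2)$ of $\mathcal H$. The orthogonality of $h$ therefore gives $\langle h,\Delta\rangle=\theta'H(\vartheta-\vartheta_0)+O(\delta_2^2)$. This proves (S6) for the covariance block.

**Mean index.** Let $\theta=(\theta_0,0,\dots,0)$, evaluate $d$ at $\hat\pi$, and put $z=n^{-1/2}+|\hat\beta-\beta_0|$. On vectors stacked over subjects, use the inner product $\langle x,y\rangle_n=\mathbb P_nx'W_0y$ and its norm $\|\cdot\|_n$.

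With probability tending to one, $\|f(\mathbf t,U_0)\|_n\asymp\|f\|$ for all piecewise polynomials $f$ of fixed degree. Indeed, by (S1), the empirical Gram matrix of an orthonormal basis has mean squared Frobenius error $O(m^4/n)=o(1)$. In particular, (S3) gives $\|d\|_n=O_p(\delta_1)$.

*Step 1: reduction to least squares.* Let $c$ be $1$ or a coordinate of $X$. Uniformly over piecewise polynomials $f$ of fixed degree with $f,\dot f$ continuous and $\|f\|\le1$,

$$
\mathbb P_n\,c\,f(\mathbf t,X'\hat\beta)'\hat W(e-d)=\langle cf(\mathbf t,U_0),e-d\rangle_n+O_p(s_2^2+s_1|\hat\beta-\beta_0|). \tag{S7}
$$

To see this, split the difference into three terms.

- The term $\mathbb P_n\,cf(\mathbf t,X'\beta)'(W-W_0)e$ has mean zero for fixed $(f,\pi)$. Its Lipschitz constants are $O(s_2)$ in the values of $f$ and $O(m)$ in $F_2$. By Lemma 4 it is uniformly $O_p(s_2\delta_1+m\delta_2^2)=O_p(s_2^2)$.
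- The same term with $d$ in place of $e$ is $O_p(s_2\delta_1)$, by the Cauchy–Schwarz inequality.
- In the remaining term, write $f(\mathbf t,X'\hat\beta)-f(\mathbf t,U_0)$ as an integral of $\dot f$, where $\|\dot f\|\lesssim m$. Lemma 4 for $e$ and the Cauchy–Schwarz inequality for $d$ give $O_p(m\delta_1|\hat\beta-\beta_0|)$.

Let $\Gamma$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto the vectors $f(\mathbf t,U_0)$ with $f$ in the spline space for $\mu$. By stationarity, the left side of (S7) vanishes for these $f$ when $c=1$.

The gradient of $L_n$ in $\beta$ is parallel to $\hat\beta$. It is $o_p(1)$, by Lemma 4 and (S7) applied to $\partial_u\hat\mu$, whose norm is bounded. Since $\theta_0'\hat\beta=\theta_0'(\hat\beta-\beta_0)$, its inner product with $\theta_0$ is $o_p(z)$. With $\hat x=\partial_u\hat\mu(\mathbf t,U_0)X'\theta_0$, we obtain

$$
\|\Gamma(e-d)\|_n+|\langle\hat x,e-d\rangle_n|=O_p(s_2^2)+o_p(z). \tag{S8}
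$$

This step has not used (C8). Under (S5), the right side is $o_p(z)$.

*Step 2: removal of the estimated derivative.* Define the following vectors, with all functions evaluated at $(\mathbf t,U_0)$:

$$
x=\dot\mu_0X'\theta_0,\quad x_\Delta=\dot\mu_0X'(\hat\beta-\beta_0),\quad y=\hat\mu-\tilde\mu,\quad\tilde d=\tilde\mu-\mu_0,\quad\tilde e=e-\tilde d .
$$

By (S3), $d=y+\tilde d+x_\Delta+o_p(z)$ in $\|\cdot\|_n$. So (S8) gives

$$
y=\Gamma\tilde e+O_p(z),\qquad e-d=(1-\Gamma)(\tilde e-x_\Delta)+o_p(z).
$$

On the range of $\Gamma$, the map $D:f(\mathbf t,U_0)\mapsto\dot f(\mathbf t,U_0)X'\theta_0$ has norm $O(m)$. We have $\hat x=x+x_0+Dy$, where $x_0=\partial_u(\tilde\mu-\mu_0)X'\theta_0=O(m^{1-r})$. Thus $\|\hat x-x\|_n=o_p(1)$.

Condition on the designs. For a fixed vector $q$, the variable $\langle q,e\rangle_n$ has mean zero and variance $\|q\|_n^2/n$. Hence

$$
\langle x_0,(1-\Gamma)\tilde e\rangle_n=O_p(m^{1-r}n^{-1/2}+m^{1-2r})=o_p(n^{-1/2}). \tag{S9}
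$$

The operator $G=(1-\Gamma)D\Gamma$ has rank $O(m^2)$ and norm $O(m)$, so its Hilbert–Schmidt norm is $O(m^2)$. Its trace is zero, because $\Gamma(1-\Gamma)=0$. Its adjoint satisfies $\|G^*\tilde e\|_n=O_p(s_1)$. Therefore

$$
\langle Dy,(1-\Gamma)\tilde e\rangle_n=\langle Gy,\tilde e\rangle_n=\langle G\tilde e,\tilde e\rangle_n+o_p(z).
$$

The terms involving $\tilde d$ obey the bound in (S9). The remaining term $\langle Ge,e\rangle_n$ has conditional mean $n^{-1}\operatorname{tr}G=0$.

The blocks $W_{0i}^{1/2}e_i$ are independent and centered, with bounded fourth moments. Expanding over subjects and pairs of subjects bounds the variance of a quadratic form in these blocks by a constant times its squared Frobenius norm. So $\langle Ge,e\rangle_n=O_p(m^2/n)=o_p(n^{-1/2})$, and (S8) becomes

$$
\langle(1-\Gamma)x,\ e-\tilde d-x_\Delta\rangle_n=o_p(z). \tag{S10}
$$

*Step 3: identification of the limit.* The bounded vector $x^*=J_1h(\theta)=x+h_\mu$ satisfies $E\,f(\mathbf t,U_0)'W_0x^*=0$ for every square-integrable $f$. Second moments therefore give

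$$
\|\Gamma x^*\|_n=O_p(m/\sqrt n),\qquad\langle x^*,\tilde d\rangle_n=o_p(n^{-1/2}).
$$

By (C8), $\|(1-\Gamma)h_\mu\|_n\lesssim m^{-r}$. Thus $(1-\Gamma)x-x^*$ depends only on the designs and has norm $O_p(\delta_1)$.

Replacing $(1-\Gamma)x$ by $x^*$ in (S10) costs $O_p\{\delta_1(z+m^{-r})\}=o_p(z)$. The law of large numbers, applied to the coefficient of $\hat\beta-\beta_0$, now gives

$$
\theta'H(\hat\vartheta-\vartheta_0)=\mathbb P_n\theta'l^*+o_p(z).
$$

The mean block of $H$ is positive definite on $\beta_0^\perp$, and $\beta_0'(\hat\beta-\beta_0)=o_p(z)$. Letting $\theta_0$ run through a basis gives $z=O_p(n^{-1/2})$, and (S6) follows.

The component of $\hat\vartheta-\vartheta_0$ in $T^\perp$ is $O_p(\delta_1^2)=o_p(n^{-1/2})$. So (S6) and the central limit theorem give the limit law. For Gaussian responses, $\operatorname{var}S(h)=\langle h,h\rangle$, and hence $I(\vartheta_0)=H$. ∎

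### S5. Proofs of Proposition 1 and Example 4

*Proof of Proposition 1.* A function on $[0,1]$ satisfying (C2) differs from its degree-$l$ Taylor polynomial by a function of bounded $C^1$ norm. If it has unit $L^2$ norm, the polynomial has bounded coefficients. Such functions therefore form a precompact subset of $L^2$. Orthonormal functions are $\sqrt2$ apart, so $K_n$ is bounded.

If the constant may depend on $k$, take $\phi_{k0}(t)=\sqrt2\cos(2^k\pi t)$, and take $\tau>0$ small enough that $\delta_n\to0$. Integration by parts and (S1) give $|\int f\phi_{K_n,0}|\lesssim m2^{-K_n}\to0$ uniformly over splines $f$ of unit norm. Hence $\|\hat\phi_{K_n}-\phi_{K_n,0}\|\to\sqrt2$. ∎

*Verification of Example 4.* Let $\nu(u)$ be the density of $X_1$ multiplied by $\mathbf 1'W_0\mathbf 1$. Let $\mu_n$ be the $L^2(\nu)$ projection of $\exp(u)$ onto the index splines. Neither depends on $g$. Since $W_0\mathbf 1$ is a function of $X_1$ times $\mathbf 1$, the function $\mu_n$ is also the population projection onto the tensor-product splines.

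Suppose that $\hat\beta-\beta_0=O_p(n^{-1/2})$. Here $n^{-1/2}\asymp m^{-10}$ and $s_2^2\asymp m^{-7}$. In (S8), take $\theta_0=(0,1)'$, replace $d$ by $(\hat\mu-\mu_0)(\mathbf t,U_0)$, and replace sample averages by expectations. By (S3) and the second-moment calculation used for the Gram matrix, this costs $O_p(m^2/\sqrt n)=O_p(m^{-8})$.

The first term of (S8) then gives $\|\hat\mu-\mu_n\|=O_p(m^{-7})$. The second gives

$$
\Lambda_n(g):=\int g\,\dot\mu_n(\mu_0-\mu_n)\,\nu\,du=O(m^{-7}).
$$

By (S1), $\dot\mu_n\to\exp(u)$ uniformly on $\mathcal U_0$. The fourth derivative of $\exp(u)$ is bounded away from zero there. Taylor's formula and scaling show that every cubic has mean absolute error $\gtrsim m^{-4}$ on each knot interval inside $\mathcal U_0$. Hence $\Lambda_n$ has norm $\gtrsim m^{-4}$ as a functional on $L^\infty$.

By the uniform boundedness principle, $m^5\Lambda_n(g)$ is unbounded for some $g$ with $|g|\le1$. For this $g$ the last display fails, so $\hat\beta_n$ is not $\sqrt n$-consistent. ∎
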